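# Learning Cournot Equilibrium under Persistent Demand Shocks: A Sharp Threshold for Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** A firm that observes only prices cannot see whether a low price reflects weak demand or high output by its rivals. We determine when learning must eliminate this confusion. We consider myopic mean–variance firms in a Cournot market with linear demand, quadratic costs and unconstrained outputs. The hidden demand shock is a stationary Gaussian process whose moving-average function $A$ is analytic and zero-free on the closed unit disc. Let $\kappa$ be the ratio of the slope of industry supply to that of demand; for risk-neutral firms with linear costs, it is the number of firms. Let $\kappa^*$ be the infimum of the $x>0$ for which $A+x$ vanishes in the open disc. If $\kappa\le\kappa^*$, all non-explosive calibrated forecasting rules lead almost surely to the full-information Cournot–Nash outputs, in time-averaged mean square. If $\kappa>\kappa^*$ and no firm is dominant, some calibrated rules fail, and there is a continuum of stationary rational expectations equilibria with excess forecast variance. We also give a variant of normal-inverse gamma fictitious play that is calibrated when all firms use it, and therefore converges globally whenever $\kappa\le\kappa^*$.

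**Keywords:** Bayesian learning; Cournot model; risk-averse learning; calibration; persistent shocks; sunspot equilibrium

## 1. Introduction

Whether firms can find the Cournot–Nash equilibrium has long been linked to how many of them there are. Theocharis [1] showed that best response dynamics converge in a linear duopoly and fail with three or more firms. This failure belongs to a particular learning rule, and it disappears when firms average past observations. Yazar [2] studied risk-averse firms that estimate the mean and variance of their rivals' supply with a normal-inverse gamma prior, and obtained local convergence for any number of firms.

The main extension proposed in [2] is to let demand fluctuate, and to ask whether firms can separate persistent demand shocks from the behavior of rivals who are still learning. The problem is circular. To recover past demand from past prices, a firm must know what its rivals produced, and that depends on what they inferred from the same prices. We show that a critical number of firms can reappear in this setting. It is determined by the demand process, costs and risk aversion, and it concerns all calibrated learning rules at once.

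*Related Work:* In a fixed finite game, calibrated learning leads to correlated equilibrium [3]. The risk-neutral linear Cournot game has only one correlated equilibrium, whatever the number of firms [4,5]. These results do not cover a hidden persistent state. Marcet and Sargent [6] study least squares learning with hidden states and private information, using a stability condition and a projection facility. Bonatti et al. [7] study Cournot firms that learn fixed private costs from prices. Chu et al. [8] prove convergence of uncoupled least squares learning in linear-quadratic games, including a Cournot market, when the state is observed and best responses contract toward equilibrium.

A second literature constructs equilibria in which prices fail to reveal shocks [9,10]. The closest work is that of Rondina and Walker [11] on confounding dynamics, and our use of Blaschke products comes from this literature. Acharya et al. [12] study persistent sentiments sustained by endogenous signals. Describing outcomes by orthogonality conditions, without fixing an information structure, follows [13,14]. Our convergence proof uses a positive-real multiplier, a device from control theory [15,16]. Our learning rule adapts defensive forecasting [17] and calibration by regression [18].

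*Contributions:* For the linear Gaussian market of Section 2, we prove three results.

1. If $\kappa\le\kappa^*$, every profile of calibrated forecasts learns the Cournot–Nash equilibrium in time average (Theorem 1). Firms may differ in costs, risk aversion, information and learning rules.
2. If $\kappa>\kappa^*$ and no firm is dominant, confusion can persist forever, even when every firm holds correct conditional beliefs (Theorem 2).
3. A conjugate Bayesian rule, which needs no knowledge of the rivals or of the demand process, is calibrated when all firms use it (Theorem 3).

To our knowledge, no such necessary and sufficient condition was previously available. It is stronger than the usual requirement that the equilibrium price reveal the shocks. That requirement asks $A$ to omit the point $-\kappa$, whereas ours asks it to omit the segment $[-\kappa,0)$.

Section 2 presents the model. Sections 3–5 prove the three theorems, Section 6 computes the threshold in examples, and Section 7 concludes.

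## 2. Cournot Model with Persistent Demand

There are $M\ge2$ firms, and the price in period $t$ is

$$P_t=a+\theta_t-bQ_t,\qquad Q_t=\sum_i q_{i,t},\qquad b>0. \tag{1}$$

Firm $i$ has cost $C_i(q)=c_iq^2+d_iq$ and risk aversion $\gamma_i\ge0$. We assume $b+2c_i>0$, which is the stability condition of [2]. As is usual in linear Gaussian models, outputs and prices range over $\mathbb R$.

Let $L$ be the lag operator and $\mathbb D$ the open unit disc. The demand shock is

$$\theta_t=A(L)\epsilon_t,\qquad A(z)=1+A_1z+A_2z^2+\cdots, \tag{2}$$

where the $\epsilon_t$, $t\in\mathbb Z$, are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The function $A$ has real coefficients and is analytic and zero-free on a neighborhood of $\overline{\mathbb D}$. This covers all causal invertible ARMA processes.

We fix a filtration $(\mathcal F_t)$ such that $\epsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Period $t$ decisions are $\mathcal F_{t-1}$-measurable. Each firm observes past prices and its own decisions, and may have other private information.

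### 2.1. Output Decisions

Firm $i$ assigns a mean $m_{i,t}$ and a variance $V_{i,t}\ge0$ to its residual demand intercept $P_t+bq_{i,t}$. As in [2], it maximizes the current mean–variance objective

$$(m_{i,t}-bq)q-C_i(q)-\gamma_iV_{i,t}q^2 .$$

In terms of its price forecast $f_{i,t}=m_{i,t}-bq_{i,t}$, the optimum is

$$bq_{i,t}=k_i(V_{i,t})(f_{i,t}-d_i),\qquad k_i(V)=\frac{b}{b+2c_i+2\gamma_iV}. \tag{3}$$

Given $V_{i,t}$, the numbers $m_{i,t}$ and $f_{i,t}$ determine each other. We therefore describe beliefs by $(f_{i,t},V_{i,t})$. The forecast error is $e_{i,t}=P_t-f_{i,t}$. We write

$$k_i=k_i(\sigma^2),\qquad \kappa(V)=\sum_ik_i(V),\qquad \kappa=\kappa(\sigma^2).$$

If past demand shocks were public, the Cournot–Nash equilibrium would have $V_{i,t}=\sigma^2$ and

$$p^*_t=\frac{a+\theta_t-\epsilon_t+\sum_jk_jd_j}{1+\kappa},\qquad bq^*_{i,t}=k_i(p_t^*-d_i), \tag{4}$$

where $p_t^*$ is the common price forecast. We say that the firms *learn the equilibrium* if, almost surely,

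$$\frac1T\sum_{t=1}^T(q_{i,t}-q^*_{i,t})^2\to0\quad\text{for every } i. \tag{5}$$

### 2.2. Calibration and Stationary Equilibrium

**Definition 1.** Firm $i$ is *calibrated* if the following hold almost surely.

- **(C1)** Its forecasts are non-explosive: $\sum_{t\le T}f_{i,t}^2=O(T)$ and $f_{i,T}^2=o(T)$.
- **(C2)** Its errors are uncorrelated with its own records: $\sum_{t\le T}z_te_{i,t}=o(T)$ for $z_t=1$, for $z_t=f_{i,t-l}$ with each $l\ge0$, and for $z_t=P_{t-l}$ with each $l\ge1$.
- **(C3)** Its variance estimate matches its errors: $V_{i,T}-T^{-1}\sum_{t\le T}e_{i,t}^2\to0$.

Sums start at $t=1$, and unavailable lags are set to zero. No model of the rivals is involved, and no parameter estimates are assumed to converge.

**Definition 2.** A *stationary equilibrium* consists of constants $V_i$ and a stationary Gaussian process $(\epsilon_t,f_{1,t},\dots,f_{M,t})_{t\in\mathbb Z}$, with prices given by (1)–(3), such that:

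- $\epsilon_t$ is independent of $\{\epsilon_{s-1},f_{j,s}:s\le t,\ j\le M\}$;
- for each $i$, the conditional law of $P_t$ given $\{P_{s-1},f_{i,s}:s\le t\}$ is $\mathcal N(f_{i,t},V_i)$.

The Cournot–Nash process (4) is a stationary equilibrium. Our results depend on demand through the threshold

$$\boxed{\ \kappa^*=\inf\{x>0:\ A(z)=-x\text{ for some }z\in\mathbb D\}\ } \tag{6}$$

with $\inf\emptyset=\infty$. It is positive because $|A|$ is bounded away from zero. The set in (6) is open by the open mapping theorem. Hence $\kappa\le\kappa^*$ holds exactly when $A(\mathbb D)$ does not meet $[-\kappa,0)$.

## 3. Calibrated Learning below the Threshold

**Theorem 1.** *Suppose that $\kappa\le\kappa^*$. If all firms are calibrated, they learn the equilibrium in the sense of (5), and $V_{i,t}\to\sigma^2$ almost surely. Moreover, (4) is the only stationary equilibrium.*

**Remark 1.** Risk aversion lowers $\kappa$, so it makes the hypothesis easier to satisfy. For calibrated firms, this is a global form of the stabilizing effect noted in [2].

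The proof rests on the following statement about second moments.

**Lemma 1.** *Let $L$ be a unitary operator on a real Hilbert space containing vectors $\mathbf 1,\epsilon,P,f_1,\dots,f_M$. Let $k_i'>0$ satisfy $\kappa'=\sum_ik_i'\le\kappa^*$. Put $e_i=P-f_i$, and let $\mathcal H_i$ be the closed span of $\mathbf 1$, the $L^lf_i$ with $l\ge0$, and the $L^lP$ with $l\ge1$. Assume that*

*(a) $L\mathbf 1=\mathbf 1$, and $\langle\epsilon,L^l\epsilon\rangle=0$ for $l\ge1$;*

*(b) $P+\sum_jk_j'f_j-A(L)\epsilon$ is a multiple of $\mathbf 1$;*

*(c) $\epsilon\perp\mathcal H_i$ and $e_i\perp\mathcal H_i$ for every $i$.*

*Then $e_i=\epsilon$ for every $i$.*

**Proof.** Define

$$\delta_i=e_i-\epsilon,\qquad\bar\delta=\frac1{\kappa'}\sum_jk'_j\delta_j,\qquad\tilde\delta_i=\delta_i-\bar\delta,\qquad \phi=\frac1A,\qquad\psi=1+\kappa'\phi .$$

*Step 1: An orthogonality identity.* By (b), $(1+\kappa')P$ equals $A(L)\epsilon+\kappa'(\epsilon+\bar\delta)$ up to a multiple of $\mathbf 1$. Applying $\phi(L)$ gives, for some constant $c$,

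$$(1+\kappa')\phi(L)P=\psi(L)\epsilon+(\psi(L)-1)\bar\delta+c\mathbf 1 .$$

Substituting $\delta_i=P-f_i-\epsilon$, we obtain

$$\bar\delta+\psi(L)\tilde\delta_i=(1-\phi(L))P-\psi(L)f_i+c\mathbf 1 . \tag{7}$$

Since $\phi(0)=1$, the right side lies in $\mathcal H_i$.

Let $h$ be continuous on $\overline{\mathbb D}$ and analytic in $\mathbb D$, with real Taylor coefficients. It is a uniform limit of real polynomials, and $L\mathcal H_i\subset\mathcal H_i$, so $h(L)$ preserves $\mathcal H_i$. By (c), $\delta_i\perp\mathcal H_i$. Apply $h(L)$ to (7), take the inner product with $k_i'\delta_i$, and sum over $i$. The cross terms vanish because $\sum_ik_i'\tilde\delta_i=0$. What remains is

$$\kappa'\langle\bar\delta,h(L)\bar\delta\rangle+\sum_ik_i'\langle\tilde\delta_i,(h\psi)(L)\tilde\delta_i\rangle=0 .$$

Let $\nu$ be $\kappa'$ times the spectral measure of $\bar\delta$. Let $\mu$ be the $k_i'$-weighted sum of the spectral measures of the $\tilde\delta_i$. These are finite measures on the unit circle, and

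$$\int\operatorname{Re}h\,d\nu+\int\operatorname{Re}(h\psi)\,d\mu=0 . \tag{8}$$

For $l\ge1$ we have $L^le_i\in\mathcal H_i$, so $e_i$, like $\epsilon$, has a constant spectral density. Vectors with absolutely continuous spectral measure form a linear subspace. Thus $\mu$ and $\nu$ are absolutely continuous.

*Step 2: The multiplier.* Since $A$ omits $[-\kappa',0)$ on $\mathbb D$, the function $\psi$ omits $(-\infty,0]$ there. Its principal square root $g$ is analytic in $\mathbb D$, has real coefficients, and satisfies $\operatorname{Re}g>0$.

The function $g$ extends continuously to $\overline{\mathbb D}$. It tends to zero at boundary zeros of $\psi$, and near any other boundary point it agrees with a local analytic square root of $\psi$.

On the circle, $\operatorname{Re}g$ can vanish only where $\psi\in(-\infty,0]$. There are finitely many such points. Otherwise analyticity would force $\operatorname{Im}\psi=0$ on the whole circle, and then $\psi\equiv\psi(0)>0$.

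For $0<s\le1$, take $h=1/(g+s)$. With $K=(1+\max|g|)^2$,

$$\operatorname{Re}h\ge\frac{\operatorname{Re}g}{K},\qquad\operatorname{Re}(h\psi)=\operatorname{Re}(g-s+s^2h)\ge\operatorname{Re}g-s .$$

Insert these bounds into (8) and let $s\to0$. This gives $\int\operatorname{Re}g\,d(\nu/K+\mu)\le0$. Hence $\mu$ and $\nu$ are supported on a finite set. Being absolutely continuous, they vanish, and every $\delta_i$ is zero. □

**Proof of Theorem 1.** The slopes $k_i(V_{i,t})$ are endogenous and are not known to converge. We apply the lemma on time intervals over which they are almost constant.

*Step 1: Pathwise estimates.* Put

$$\omega_t=1+\epsilon_t^2+\theta_t^2+P_t^2+\sum_if_{i,t}^2,\qquad\omega(I)=\sum_{t\in I}\omega_t .$$

Since $0<k_i(V)\le k_i(0)$, condition (C1) and the ergodic theorem give, almost surely and for a random constant $C$,

$$\omega([1,T])\le CT,\qquad\max_{t\le T}\omega_t=o(T). \tag{9}$$

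Suppose that $z_t$ is $\mathcal F_{t-1}$-measurable and $\sum_{t\le T}z_t^2=O(T)$. Then $\sum_tz_t^2/t^2<\infty$, so martingale convergence and Kronecker's lemma give

$$\sum_{t\le T}z_t\epsilon_t=o(T)\quad\text{almost surely}. \tag{10}$$

This applies to the variables in (C2). It also applies to $\delta_{i,t}=e_{i,t}-\epsilon_t$, which is $\mathcal F_{t-1}$-measurable because $A(0)=1$. Consequently,

$$\bar V_{i,T}:=\frac1T\sum_{t\le T}e_{i,t}^2=\sigma^2+\frac1T\sum_{t\le T}\delta_{i,t}^2+o(1). \tag{11}$$

We will use countably many statements of the form $\sum_{t\le T}X_t=o(T)$. They are (C2), these instances of (10), and the ergodic theorem for centered products of shifts of $1,\epsilon,\theta$. Fix a path on which all of them hold, together with (9) and (C3).

*Step 2: Selection of intervals.* Write $|\delta_t|^2=\sum_i\delta_{i,t}^2$. Suppose, for a contradiction, that $\sum_{t\le T}|\delta_t|^2\ge2c_0T$ for some $c_0>0$ and infinitely many $T$. By (9), there is $\alpha\in(0,1)$ such that

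$$\sum_{\alpha T<t\le T}|\delta_t|^2\ge c_0T$$

for those $T$.

Fix $n>1/(1-\alpha)$. For large $T$, (9) allows us to cut $(\alpha T,T]$ into consecutive intervals with $T/n\le\omega(I)\le3T/n$. To do so, close each interval when its weight reaches $T/n$, and merge the remainder with the last one. At least one of these intervals, $I_n$, satisfies

$$\sum_{t\in I_n}|\delta_t|^2\ge\frac{c_0}C\,\omega(I_n). \tag{12}$$

Choose $T=T_n$ so large that $\max_{t\le2T_n}\omega_t\le T_n/n^2$. Require also that, for the first $n$ statements of Step 1, all partial sums up to $T_n$ have modulus at most $T_n/n^2$. Each statement then holds in the local form $\sum_{t\in I_n}X_t=o(\omega(I_n))$.

We have $|\bar V_{i,t}-\bar V_{i,t-1}|=O(\omega_t/t)$, so $\bar V_{i,t}$ varies by $O(1/n)$ on $I_n$. By (9), (11) and (C3), we may pass to a subsequence along which $V_{i,t}$ converges uniformly on $I_n$ to a constant $V_i'\in[\sigma^2,\infty)$. Put $k_i'=k_i(V_i')$. Then $k_i'>0$ and $\sum_ik_i'\le\kappa\le\kappa^*$.

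*Step 3: Passage to the limit.* Along a further diagonal subsequence,

$$\langle x,y\rangle=\lim_n\frac1{\omega(I_n)}\sum_{t\in I_n}x_ty_t$$

exists for all $x,y$ in the span of the shifts of $1,\epsilon,\theta,P,f_1,\dots,f_M$. A fixed shift changes only boundedly many terms, each of size $o(\omega(I_n))$. The form is therefore finite and shift invariant. Dividing out null vectors and completing gives a Hilbert space on which $L$ is unitary.

Inner products among shifts of $1,\epsilon,\theta$ equal their population values multiplied by $\|\mathbf 1\|^2$, which may be zero. This gives (a) and $\theta=A(L)\epsilon$. Equations (1) and (3), with the uniform convergence of the slopes, give (b). The local forms of (C2) and (10) give (c). Lemma 1 yields $\delta_i=0$ for all $i$, contradicting (12).

*Step 4: Outputs.* We have shown that $\sum_{t\le T}|\delta_t|^2=o(T)$. By (11) and (C3), $V_{i,t}\to\sigma^2$. Equations (1) and (3) give

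$$f_{i,t}+\delta_{i,t}=P_t-\epsilon_t=\frac{a+\theta_t-\epsilon_t+\sum_jk_j(V_{j,t})(d_j+\delta_{j,t})}{1+\sum_jk_j(V_{j,t})}. \tag{13}$$

Comparing with (4) shows that $\sum_{t\le T}(f_{i,t}-p_t^*)^2=o(T)$, and (5) follows.

Finally, in a stationary equilibrium $V_i=\sigma^2+\mathbb E\delta_{i,t}^2\ge\sigma^2$. Lemma 1 applies in $L^2$ with $k_i'=k_i(V_i)$. Hence $\delta_i=0$ and $V_i=\sigma^2$, and (13) reduces to (4). □

## 4. Persistent Confusion above the Threshold

We say that *no firm is dominant* if

$$2k_i(V)\le\kappa(V)\quad\text{for all }i \tag{14}$$

holds for every $V$ in some interval $[\sigma^2,\sigma^2+s)$ with $s>0$. This is true if all firms share the same $c_i$ and $\gamma_i$, whatever the $d_i$. It is also true if $2k_i<\kappa$ for every $i$.

Suppose that $\kappa>\kappa^*$. Choose $x\in(0,\kappa)$ such that $A+x$ has zeros in $\mathbb D$, and list them with multiplicity as $z_1,\dots,z_n$. They are finite in number and nonzero. Put

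$$R=\prod_j|z_j|^{-2}>1,\qquad V_\tau=\sigma^2\bigl(1+\tau(R-1)\bigr).$$

Call $\tau>0$ *admissible* if $\tau+x/\kappa(V_\tau)\le1$ and (14) holds at $V_\tau$.

**Theorem 2.** *Suppose that $\kappa>\kappa^*$ and no firm is dominant. Then every sufficiently small $\tau>0$ is admissible, and the following hold for each admissible $\tau$.*

*(a) There is a stationary equilibrium in which every firm has forecast variance $V_\tau>\sigma^2$. Each forecast is an affine function of past prices, the firm's own past forecasts, and a private signal. The signals are jointly independent of the entire demand process.*

*(b) There are rules of the same form, starting at $t=1$ with no earlier data, under which every firm is calibrated and the average in (5) converges almost surely to a positive constant for every firm.*

**Remark 2.** The mean price in these equilibria is $(a+\sum_jk_j(V_\tau)d_j)/(1+\kappa(V_\tau))$. If $d_j=d<a$ for all $j$ and some firm is risk-averse, it exceeds the mean Cournot–Nash price. Myopic firms then restrict output in response to risk that they create themselves.

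**Proof.** Small $\tau$ are admissible by continuity. Fix an admissible $\tau$, and write $V=V_\tau$, $k_i'=k_i(V)$, $\kappa'=\kappa(V)$ and $\lambda=x/\kappa'$.

*Step 1: Construction.* Let

$$U(z)=\prod_j\frac{1-z/z_j}{1-\bar z_jz}.$$

This function has real coefficients, $U(0)=1$, and $|U|^2=R$ on the unit circle. Both $U$ and $(A+x)/U$ are analytic on a neighborhood of $\overline{\mathbb D}$.

By (14), the $k_i'$ are the side lengths of a closed, possibly degenerate, plane polygon. Take the inner products of the unit directions of its sides with an i.i.d. $\mathcal N(0,\sigma^2I_2)$ sequence independent of $\epsilon$. This produces Gaussian white noises $\eta_1,\dots,\eta_M$ of variance $\sigma^2$ with $\sum_ik_i'\eta_i=0$. Let $\eta_0$ be a further independent Gaussian white noise of variance $\sigma^2$. Define

$$\bar w=\tau\epsilon+\sqrt{\tau(1-\tau-\lambda)}\,\eta_0,\qquad w_i=\bar w+\sqrt{\tau\lambda}\,\eta_i,\qquad v_i=\epsilon-w_i .$$

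Their contemporaneous covariances, divided by $\sigma^2$, are as follows.

| | $v_i$ | $w_i$ | $\epsilon$ | $\bar w$ |
|---|---|---|---|---|
| $v_i$ | $1-\tau$ | $0$ | $1-\tau$ | $\tau\lambda$ |
| $w_i$ | $0$ | $\tau$ | $\tau$ | $\tau(1-\lambda)$ |

With $\bar p=(a+\sum_jk_j'd_j)/(1+\kappa')$, set

$$\begin{aligned}e_i&=v_i+U(L)w_i=\epsilon+(U(L)-1)w_i,\\(1+\kappa')(P-\bar p)&=\theta+\sum_jk_j'e_j=(A(L)+\kappa')\epsilon+\kappa'(U(L)-1)\bar w,\\ f_i&=P-e_i .\end{aligned} \tag{15}$$

The second line is (1) combined with (3). Since $A(0)=U(0)=1$, the forecast $f_{i,t}$ depends only on noises dated before $t$. This gives the independence required in Definition 2.

*Step 2: Beliefs are correct.* The processes $v_i$ and $w_i$ are independent, and $|U|^2=R$ on the circle. So $e_i$ is white noise with variance $\sigma^2(1-\tau+\tau R)=V$.

For $l\ge0$, the quantity $(1+\kappa')\operatorname{Cov}(P_{t-l},e_{i,t})/\sigma^2$ is the average over the unit circle of $z^l\Gamma(z)$, where the table gives

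$$\Gamma=(1-\tau)(A+\kappa')+\kappa'\tau\lambda(U-1)+\tau\overline U\bigl[A+\kappa'+\kappa'(1-\lambda)(U-1)\bigr].$$

Using $\kappa'\lambda=x$ and $\overline U=R/U$, we obtain

$$\Gamma=(1-\tau)(A+\kappa')+\tau x(U-1)+\tau R\left[\frac{A+x}{U}+\kappa'-x\right].$$

This function is analytic on $\overline{\mathbb D}$, and $\Gamma(0)=(1+\kappa')V/\sigma^2$. Hence $\operatorname{Cov}(P_{t-l},e_{i,t})$ equals $V$ for $l=0$ and vanishes for $l\ge1$.

Subtracting $\operatorname{Cov}(e_{i,t-l},e_{i,t})$ shows that $e_{i,t}$ is uncorrelated with $f_{i,t-l}$ for all $l\ge0$. By joint normality, $e_{i,t}$ is independent of $\{P_{s-1},f_{i,s}:s\le t\}$. Thus (15) is a stationary equilibrium.

*Step 3: Signals.* We suppress the argument $L$. Put

$$G=1+\tau(U-1),\qquad N=A+\kappa'G,\qquad n_i=(U-1)(w_i-\tau\epsilon).$$

The $n_i$ are jointly independent of $\epsilon$, and (15) reads

$$(1+\kappa')(P-\bar p)=N\epsilon+\sum_jk_j'n_j,\qquad f_i=P-G\epsilon-n_i . \tag{16}$$

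Eliminating $\epsilon$ gives

$$N(f_i-\bar p)=(A-G)(P-\bar p)+s_i,\qquad s_i=G\sum_jk_j'n_j-Nn_i . \tag{17}$$

Here $N(0)=1+\kappa'$ and $(A-G)(0)=0$. So (17) expresses $f_{i,t}$ through past prices, own past forecasts and the signal $s_{i,t}$. It also shows that the signals add nothing to the information on which the firm conditions in Definition 2. This proves (a).

*Step 4: Starting at date one.* Let a superscript $+$ denote a sequence set to zero for $t\le0$. Let firm $i$ use $V_{i,t}=V$ and the recursion (17), with signals computed from the $n_j^+$ and with $P_t=f_{i,t}=\bar p$ for $t\le0$.

Replace $\epsilon$ in (16) by $A^{-1}\theta^+$, and replace each $n_j$ by $n_j^+$. The resulting path satisfies the recursions, the market equation and the initial conditions. These determine play period by period, so this is the realized path.

All filters in this formula have geometrically decaying coefficients. The realized path therefore differs from (15) by terms that tend to zero almost surely. The process (15) is ergodic, so (C1)–(C3) follow from Step 2, and the average in (5) converges to its stationary expectation.

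Finally, $f_i$ contains the term $-\sqrt{\tau\lambda}\,(U-1)\eta_i$. This term is independent of $q_i^*$ and of the rest of $f_i$. The average of $|U-1|^2$ over the circle is $R-1$, so

$$\mathbb E(q_{i,t}-q^*_{i,t})^2\ge(k_i'/b)^2\,\tau\lambda(R-1)\sigma^2>0 .\qquad\square$$

**Remark 3.** At $\tau=1-\lambda$, the price depends on demand alone, and the construction is a Cournot counterpart of confounding dynamics [11]. For smaller $\tau$, the sunspot $\eta_0$ moves prices. If $A+\kappa$ is zero-free on $\overline{\mathbb D}$ and $\tau$ is small, then so is $N$, and (17) is a stable filter. We make no stability claim in other cases. The rules in (b) are calibrated, but we do not claim that they are exact conditional expectations.

Theorems 1 and 2 give the characterization.

**Corollary 1.** *If no firm is dominant, the following are equivalent:*

1. *$\kappa\le\kappa^*$.*
2. *Every profile of calibrated firms, with any private information allowed in Section 2, learns the equilibrium.*
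3. *The Cournot–Nash process is the only stationary equilibrium.*

## 5. Calibrated Bayesian Fictitious Play

In [2], a firm chooses the forecast at which its posterior expected error is zero. Its model has one unknown mean, so its forecast is a running average. We keep this principle and the normal-inverse gamma prior. We let the expected error depend on the firm's records and, following [17,18], on the forecast itself. The firm index is dropped in the description.

Fix $\ell>0$ and put $\ell_t=\ell\log(t+2)$. For a trial forecast $u\in J_t=[-\ell_t^2,\ell_t^2]$, let $f(u)$ be its projection onto $[-\ell_t,\ell_t]$. Let $q(u)$ be the output (3) for the belief $(f(u),V_t)$. Enumerate the regressors

$$1,\quad u,\quad f(u),\qquad\text{followed by}\qquad |q(u)|^{1/j}q(u),\quad f_{t-j},\quad P_{t-j}\qquad(j=1,2,\dots).$$

The vector $z_t(u)$ contains the first $\lfloor\log(t+2)\rfloor$ of them, followed by zeros.

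Let $u_t$ be the chosen trial forecast, $z_t=z_t(u_t)$ and $r_t=P_t-u_t$. The firm models $r_t$ as $\mathcal N(\beta^\top z_t,v)$. Given $v$, its prior on $\beta$ is $\mathcal N(\beta_0,vI/\lambda_0)$, where $\lambda_0>0$ and $\beta_0$ has finitely many nonzero entries. Its prior on $v$ is inverse gamma with shape $\alpha_0>1$ and scale $s_0>0$. The conjugate updates are

$$\Lambda_t=\lambda_0I+\sum_{s\le t}z_sz_s^\top,\quad S_t=\lambda_0\beta_0+\sum_{s\le t}z_sr_s,\quad\beta_t=\Lambda_t^{-1}S_t,\quad W_t=S_t^\top\Lambda_t^{-1}S_t .$$

As its variance, the firm uses the posterior mean of $v$:

$$V_{t+1}=\frac{2s_0+W_0-W_t+\sum_{s\le t}r_s^2}{2\alpha_0-2+t}. \tag{18}$$

The posterior expected error $\mu_t(u)=\beta_{t-1}^\top z_t(u)$ is continuous in $u$. The firm takes $u_t$ to be its smallest zero in $J_t$. If there is no zero, it takes the right endpoint when $\mu_t>0$ and the left endpoint when $\mu_t<0$. It then forecasts $f_t=f(u_t)$ and produces $q(u_t)$.

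**Theorem 3.** *In any market of Section 2, suppose that all firms use this rule, each with its own $(\ell,\beta_0,\lambda_0,\alpha_0,s_0)$. Then every firm is calibrated. In particular, if $\kappa\le\kappa^*$, the firms learn the equilibrium from all such priors.*

**Remark 4.** A firm needs only $b$, its own costs and risk aversion, and past prices. At date $t$ it stores $O(\log^2t)$ real numbers.

**Proof.** All estimates hold almost surely.

*Step 1: Errors are orthogonal to the regressors.* Outputs are $O(\log t)$, and $\theta_t=O(\sqrt{\log t})$ by the Borel–Cantelli lemma. So $P_t=O(\log t)$, and $P_t\in J_t$ for large $t$. For such $t$, the choice of $u_t$ ensures $\mu_t(u_t)r_t\le0$. The error $r_t$ and all regressors are uniformly $O(\log^2t)$.

Put $h_t=z_t^\top\Lambda_{t-1}^{-1}z_t$. For large $t$, the Sherman–Morrison formula gives

$$W_t-W_{t-1}=\frac{h_tr_t^2+2\mu_t(u_t)r_t-\mu_t(u_t)^2}{1+h_t}\le r_t^2\log(1+h_t).$$

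Only $O(\log T)$ regressors are active by date $T$, so Hadamard's inequality gives

$$\sum_{t\le T}\log(1+h_t)=\log\det(\Lambda_T/\lambda_0)=O(\log^2T).$$

Therefore $W_T=O(\log^6T)$. By Cauchy–Schwarz, the square of the $n$th entry of $S_T$ is at most $W_T(\Lambda_T)_{nn}=O(T\log^{10}T)$. Each regressor is inactive at only finitely many dates. Hence every regressor $z^{(n)}_t$ in the list satisfies

$$\sum_{t\le T}z^{(n)}_tr_t=o(T). \tag{19}$$

*Step 2: A moment bound.* Restore the firm index and put $\Delta_{i,t}=u_{i,t}-f_{i,t}$. For $\xi=1/j$, write $\chi(q)=|q|^\xi q$. Apply (19) to $\chi(q_{i,t})$, use (1) and (3), and sum over firms:

$$\sum_{t\le T}\sum_i\chi(q_{i,t})\left[bQ_t+\frac{bq_{i,t}}{k_i(V_{i,t})}+\Delta_{i,t}\right]=\sum_{t\le T}\sum_i\chi(q_{i,t})(a+\theta_t-d_i)+o(T). \tag{20}$$

We have $b/k_i(V)\ge\underline c:=\min_i(b+2c_i)>0$. The function

$$q\mapsto\sum_i\chi(q_i)(bQ+\underline c\,q_i)$$

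on $\mathbb R^M$ is positively homogeneous of degree $2+\xi$. As $\xi\to0$, it converges uniformly on the unit sphere to $bQ^2+\underline c$. We can therefore fix $j$ so that it is at least $\underline c\,|q|^{2+\xi}/2$ everywhere.

If $\Delta_{i,t}\ne0$, then $|f_{i,t}|=\ell_{i,t}$. For large $t$, the output $q_{i,t}$ then has the sign of $\Delta_{i,t}$, and

$$b|q_{i,t}|\ge k_i(V_{i,t})\,\ell_{i,t}/2 . \tag{21}$$

By Young's inequality and the ergodic theorem, the right side of (20) is at most $(\underline c/4)\sum_{t\le T}|q_t|^{2+\xi}+O(T)$. It follows that

$$\sum_{t\le T}|q_t|^{2+\xi}=O(T),\qquad\sum_{t\le T}|q_{i,t}|^{1+\xi}|\Delta_{i,t}|=O(T). \tag{22}$$

*Step 3: The projection is negligible.* Drop the firm index again. By (22), $\sum_{t\le T}P_t^2=O(T)$. Equation (19) for the regressor $u_t$ gives $\sum u_t^2=\sum u_tP_t+o(T)$, so $\sum u_t^2=O(T)$. Since $|f_t|\le\min(|u_t|,\ell_t)$, condition (C1) holds.

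By (18), $V_t$ is bounded, so the firm's slope is bounded away from zero. Then (21) and (22) give $\sum\ell_t^{1+\xi}|\Delta_t|=O(T)$. As $\ell_t\to\infty$,

$$\sum_{t\le T}\ell_t|\Delta_t|=o(T). \tag{23}$$

Now $e_t=r_t+\Delta_t$, and every variable in (C2) is $O(\ell_t)$. So (19) and (23) give (C2).

Finally, $e_t^2-r_t^2=\Delta_te_t+\Delta_tr_t$. The first term sums to $o(T)$ by (23), since $e_t=O(\ell_t)$. The second does so by (19), since $\Delta_t$ is a difference of regressors. Together with (18) and $W_T=o(T)$, this gives (C3). □

## 6. Examples

**Proposition 1.** *(a) If demand is a causal invertible ARMA$(p,q)$ process with $p,q\le2$, or if $1\ge A_1\ge A_2\ge\cdots\ge0$, then $\kappa^*=\infty$.*

*(b) Let $A(z)=(1-\rho z)^{-n}$, with $0<\rho<1$ and $n\ge3$ an integer. If $\rho\le\sin(\pi/n)$, then $\kappa^*=\infty$. Otherwise,*

$$\kappa^*=\left(\cos\frac\pi n+\sqrt{\rho^2-\sin^2\frac\pi n}\right)^{-n}.$$

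**Proof.** (a) Write $A=B_1/B_2$, with $B_1(0)=B_2(0)=1$. Real polynomials $1+\alpha_1z+\alpha_2z^2$ with no zero in $\overline{\mathbb D}$ correspond to the open triangle $|\alpha_1|-1<\alpha_2<1$. By convexity, $(B_1+xB_2)/(1+x)$ has no zero in $\overline{\mathbb D}$ for any $x>0$.

In the monotone case, $(1-z)(A(z)+x)=1+x-\sum_{j\ge1}\pi_jz^j$, where $\pi_j\ge0$ and $\sum_j\pi_j=1+x$. This cannot vanish for $|z|<1$.

(b) Put $r=x^{-1/n}$. The zeros of $A+x$ are $(1-re^{\mathrm i(2j+1)\pi/n})/\rho$. One lies in $\mathbb D$ exactly when $r^2-2r\cos(\pi/n)+1<\rho^2$. This inequality has solutions exactly when $\rho>\sin(\pi/n)$, and the supremum of its solutions gives the formula. □

Under (a), Theorems 1 and 3 give convergence for any number of firms and any degree of risk aversion. In particular, a nonnegative impulse response can obstruct learning only if it rises at some lag.

For such a hump-shaped response, take $n=3$, $\rho=0.9$, linear costs and a common $\gamma$. Then

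$$\kappa^*\approx2.419,\qquad\kappa=\frac M{1+2\gamma\sigma^2/b}.$$

Two calibrated firms always learn the equilibrium, while three or more risk-neutral firms need not. With three firms, the guarantee returns exactly when $2\gamma\sigma^2/b\ge3/\kappa^*-1\approx0.24$.

In this example, $A+\kappa$ is zero-free on $\overline{\mathbb D}$ for $\kappa\ge61$. The centered Cournot–Nash price $(A(L)+\kappa)\epsilon/(1+\kappa)$ then reveals the shocks, yet the equilibria of Theorem 2 still exist.

The excess variance can also be arbitrarily large. Consider a risk-neutral duopoly with linear costs, and take $x=1$ and $n>\pi/\rho$ in (b). Two zeros of $A+1$ have modulus at most $\pi/(n\rho)$, and $\tau=1/2$ is admissible. This gives a stationary equilibrium with

$$\frac V{\sigma^2}\ge\frac12\left(1+\Bigl(\frac{n\rho}\pi\Bigr)^4\right).$$

## 7. Conclusions

In a linear Gaussian Cournot market with no dominant firm, calibrated learning is guaranteed to reach the Cournot–Nash outputs exactly when the moving-average function of demand omits the segment $[-\kappa,0)$. Entry lengthens this segment and risk aversion shortens it. When the condition holds, a conjugate Bayesian rule with little memory converges globally in time average. When it fails, firms can hold correct beliefs and still never separate demand from their rivals' supply.

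Three questions remain. We have not determined which outcome the rule of Section 5 selects above the threshold. With a dominant firm, our condition is sufficient, but we have not shown it to be necessary. Finally, the proofs use linear supply and do not cover binding output constraints.

## References

1. Theocharis, R.D. On the stability of the Cournot solution on the oligopoly problem. *Rev. Econ. Stud.* **1960**, *27*, 133–134.
2. Yazar, J. Bayesian fictitious play in oligopoly: The case of risk-averse agents. *Games* **2024**, *15*, 40.
3. Foster, D.P.; Vohra, R.V. Calibrated learning and correlated equilibrium. *Games Econ. Behav.* **1997**, *21*, 40–55.
4. Liu, L. Correlated equilibrium of Cournot oligopoly competition. *J. Econ. Theory* **1996**, *68*, 544–548.
5. Neyman, A. Correlated equilibrium and potential games. *Int. J. Game Theory* **1997**, *26*, 223–227.
6. Marcet, A.; Sargent, T.J. Convergence of least-squares learning in environments with hidden state variables and private information. *J. Polit. Econ.* **1989**, *97*, 1306–1322.
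7. Bonatti, A.; Cisternas, G.; Toikka, J. Dynamic oligopoly with incomplete information. *Rev. Econ. Stud.* **2017**, *84*, 503–546.
8. Chu, D.; Gao, X.; Zhang, Y. Learning under opponent unawareness in linear-quadratic stochastic games. *arXiv* **2026**, arXiv:2608.08268.
9. Futia, C.A. Rational expectations in stationary linear models. *Econometrica* **1981**, *49*, 171–192.
10. Kasa, K.; Walker, T.B.; Whiteman, C.H. Heterogeneous beliefs and tests of present value models. *Rev. Econ. Stud.* **2014**, *81*, 1137–1163.
11. Rondina, G.; Walker, T.B. Confounding dynamics. *J. Econ. Theory* **2021**, *196*, 105251.
12. Acharya, S.; Benhabib, J.; Huo, Z. The anatomy of sentiment-driven fluctuations. *J. Econ. Theory* **2021**, *195*, 105280.
13. Bergemann, D.; Morris, S. Robust predictions in games with incomplete information. *Econometrica* **2013**, *81*, 1251–1308.
14. Chahrour, R.; Ulbricht, R. Robust predictions for DSGE models with incomplete information. *Am. Econ. J. Macroecon.* **2023**, *15*, 173–208.
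15. Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **1968**, *6*, 89–108.
16. Ljung, L. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Autom. Control* **1977**, *22*, 539–551.
17. Vovk, V.; Takemura, A.; Shafer, G. Defensive forecasting. *arXiv* **2005**, arXiv:cs/0505083.
18. Foster, D.P.; Kakade, S.M. Calibration via regression. In *Proceedings of the IEEE Information Theory Workshop*, 2006.
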